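# The Threshold of Differential Machine Learning for Parametrized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential machine learning trains a model on the derivatives of a target function as well as on its values. The known uniform generalization bound for parametrized quantum circuits (PQCs) needs derivatives of order above half the input dimension $N$, which suggests that the method fails in high dimension. We show that, for targets computed by data re-uploading circuits, the threshold is set by the number of qubits. Every circuit with a fixed number of qubits and of re-uploading layers can be learned in the supremum distance, in time polynomial in $N$, from noisy values and first derivatives at random inputs. All gates and encoding Hamiltonians are unknown, and no genericity is assumed. Under the subexponential Learning With Errors assumption, learning from values alone takes time $2^{N^{\Omega(1)}}$ even for one qubit. Under the same assumption, for one layer on $n$ qubits with $\log\log N\lesssim n\le\log_2N$, the optimal learning time is $\exp(2^{\Theta(n)})$, with first derivatives or with derivatives of any fixed order.

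## 1 Introduction

In many regression problems, a label comes together with its gradient. Examples are prices with their sensitivities and energies with their forces. Training on such data is called Sobolev training [2] or differential machine learning (DML) [3].

Manzano, Dechant, Tura and Dunjko [1] studied DML for PQCs. They proved that a loss containing all derivatives up to order $k>N/2$ controls the supremum distance in $N$ dimensions. They noted that first derivatives work well in practice outside this range, and asked for the threshold at which DML starts to fail.

We answer this question for targets computed by data re-uploading circuits [4, 5]. These circuits feed the features one after another into a register, so their depth grows with $N$. Even on one qubit they can have exponentially many frequencies.

Our first result is a learning algorithm. For a fixed number of qubits and layers, it runs in polynomial time, uses only first-order data at random points, and returns a circuit that is accurate at every point. It works for every circuit in the class.

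Our second result consists of two conditional lower bounds. Without derivatives, one qubit is already hard. With derivatives, the dependence of our algorithm on the number of qubits has the right form. In particular, DML runs in quasi-polynomial time exactly when the number of qubits is $O(\log\log N)$.

Earlier theory of derivative data mainly concerns sample sizes and convergence rates [1, 6, 7, 8]. Efficient algorithms are known when the learner may choose its inputs, for matrix product functions from values [9] and for two-layer networks from gradients [10]. For PQCs at random inputs, Du, Hsieh and Tao [11] obtain an $L^2$ guarantee by truncating the Fourier series at a degree proportional to $\mathbb E\|\nabla f\|^2$. This degree can be of order $N$ on a single qubit, and the cost is then exponential. We know of no earlier polynomial-time algorithm for our class from random examples, even for one qubit and one layer.

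Section 2 presents the learning results and Section 3 the lower bounds. Section 4 explains the algorithm, starting from an example, and Section 5 concludes. The proofs are in the appendices.

## 2 PQCs and learning from gradients

Following [1], we normalize the features to $X=[-\frac\pi2,\frac\pi2]$ and write $\|f\|_{C^0}=\sup_{x\in X^N}|f(x)|$.

**Definition 1.** For $K\ge1$, the class $\mathcal C(N,n,L,K)$ consists of the functions
$$f(x)=\langle0|U(x)^\dagger M\,U(x)|0\rangle,\qquad U(x)=U_L(x)\cdots U_1(x)W_0,$$
where
$$U_\ell(x)=W_{\ell,N}e^{-ix_NH_{\ell,N}}\cdots W_{\ell,1}e^{-ix_1H_{\ell,1}} .$$
The $W$'s are arbitrary $n$-qubit unitaries. The operators $M$ and $H_{\ell,t}$ are Hermitian, with $\|M\|\le1$ and $\|H_{\ell,t}\|\le K$.

The spectra of the Hamiltonians are otherwise unrestricted, so trainable input weights are included.

**Definition 2.** Let $\mu=\mu_1\otimes\dots\otimes\mu_N$ be a distribution on $X^N$ whose factors have densities at most $\beta$, where $\beta\ge1$. An *example of order $k$* for $f^*$ is a point $x\sim\mu$ together with all derivatives $\partial^\alpha f^*(x)$, $|\alpha|\le k$. Each derivative carries independent centered Gaussian noise of variance $\sigma^2\ge0$.

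The learner knows $N,n,L,K,\beta,\sigma$, but not $\mu$. All $L^2$ norms refer to $\mu$.

**Theorem 1 (Learning in $C^0$).** *There is a classical algorithm that, for every $f^*\in\mathcal C(N,n,L,K)$ and $0<\epsilon<1$, takes independent examples of order one and outputs a circuit $f\in\mathcal C(N,n,L,K)$ such that*
$$\|f-f^*\|_{C^0}\le\epsilon$$
*with probability at least $1-\epsilon$. Its running time and number of examples are at most*
$$\left(\frac{2NK\beta(1+\sigma)}{\epsilon}\right)^{2^{O(nL)}}.\tag{1}$$

The proof is given in Appendix A. Gaussian noise is not essential. The algorithm only needs unbiased estimates of $f^*$ and $\nabla f^*(\nabla f^*)^T$ with bounded variance, which two independent batches of measurement shots also provide.

Theorem 7 of [1] allows general Sobolev targets, whereas our target must be a circuit. In return, we use $N+1$ labels per point instead of exponentially many. Our bound also does not involve the number of frequencies, and it includes the cost of finding the model.

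The uniform guarantee uses the following substitute for the Sobolev embedding, also proved in Appendix A.

**Theorem 2 (From $L^2$ to $C^0$).** *Let $D'=2^{4nL+2}$. There is an absolute constant $c$ such that all $f,f^*\in\mathcal C(N,n,L,K)$ satisfy*
$$\|f-f^*\|_{C^0}\le(c\beta)^{D'}N^{3/2}\,\|f-f^*\|_{L^2}^{1/(D'+1)} .$$

For fixed $n$ and $L$, least squares over a fine net of circuits therefore achieves small uniform error from polynomially many values. That net has exponential size. The essential contribution of the derivatives is thus computational, as the next section confirms.

## 3 Limits of differential machine learning

We use the subexponential hardness of Learning With Errors (LWE) [12], in its form with binary secrets. See [13] for the relation to uniform secrets and to lattice problems.

**Assumption (LWE).** There are $c\in(0,\frac12)$ and distributions $\chi_m$ on $\mathbb Z\cap[-m,m]$ such that the following holds for all large $m$. Let $q=2^{\lceil m^c\rceil}$ and let $s\in\{0,1\}^m$ be uniform. No Boolean circuit of size $q$ distinguishes, with advantage $\frac1{10}$, uniform samples in $\mathbb Z_q^m\times\mathbb Z_q$ from samples $(a,\langle a,s\rangle+e)$ with $a$ uniform and $e\sim\chi_m$.

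In this section $\mu$ is uniform and $\sigma=1$. To *learn* means to reach $L^2$ error $\frac1{10}$ with probability $\frac23$. The hypothesis may be any function that can be evaluated within the time bound.

**Theorem 3 (Hardness without derivatives).** *Under the LWE assumption, learning $\mathcal C(N,1,1,1)$ from examples of order zero requires time $2^{N^{\Omega(1)}}$.*

This adapts the known hardness of periodic neurons [14] to our setting. Together with Theorem 1, it shows that one derivative lowers the cost from $2^{N^{\Omega(1)}}$ to a polynomial.

**Theorem 4 (Hardness with derivatives).** *Under the LWE assumption, for every fixed $k$ there is a constant $C$ such that the following holds for large $N$. If $C\log\log N\le n\le\log_2N$, then learning $\mathcal C(N,n,1,N)$ from examples of order $k$ requires time $\exp(2^{\Omega(n)})$.*

Both proofs are given in Appendix B. For $n\ge\log\log N$, $L=1$ and $K=N$, the bound (1) is $\exp(2^{O(n)})$, so the two bounds meet.

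**Corollary 1 (Threshold for DML).** *Assume LWE and fix $k\ge1$. For $C\log\log N\le n\le\log_2N$, the optimal time for learning $\mathcal C(N,n,1,N)$ from examples of order $k$ is $\exp(2^{\Theta(n)})$. In particular, quasi-polynomial time is achievable if and only if $n=O(\log\log N)$, and time $2^{N^{o(1)}}$ if and only if $n=o(\log N)$.*

## 4 An illustrative example

For $s\in\{0,1\}^N$, take one qubit in the state $|+\rangle$, the Hamiltonians $H_t=s_t\sigma_Z$ and the observable $\sigma_X$. This circuit computes
$$f_s(x)=\cos(2\langle s,x\rangle).\tag{2}$$
Under the uniform distribution these functions are mutually orthogonal, and so are their gradients. The Sobolev loss of a wrong guess $s'$ therefore reveals nothing about its overlap with $s$. However, products of gradient labels reveal $s$ at once, since $\mathbb E[\nabla f_s\nabla f_s^T]=2ss^T$.

For a general circuit the gates do not commute, and averaging over all inputs can erase this signal. We use instead the conditional moment
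$$C(x_I)=\mathbb E[\nabla_If\,\nabla_If^T\mid x_I]$$
on an interval $I$ of features. The algorithm extends $I$ one feature at a time and alternates between two steps.

1. A coarse approximation of the gates in $I$ gives, by Taylor expansion, a linear space of polynomial dimension that approximates $C$ very accurately. Linear regression then learns $C$.
2. The leading eigenvectors of $C$ at a single point confine the gates in $I$ to a family of constant dimension. This gives a short list of coarse approximations.

The first step restores precision and the second resets the length of the list, so neither deteriorates with the depth. The exponent in (1) is far too large for numerical use, and we report no experiments.

## 5 Conclusions

For data re-uploading circuits with few qubits and layers, first derivatives give efficient uniform learning in every input dimension. Under LWE, values alone do not, and derivatives of fixed order stop giving quasi-polynomial algorithms beyond $\Theta(\log\log N)$ qubits.

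We do not know whether the exponent of $N$ in (1) can be made independent of $n$. Correlated features, and targets that are only close to a circuit, also remain open. Finally, our algorithm does not minimize the Sobolev loss. Its use of products of gradient labels suggests loss functions that may be worth testing in practice.

## A Proof of Theorems 1 and 2

We first rewrite circuits as products of orthogonal matrices and prove Theorem 2. We then split the features into blocks, learn each block, and combine the blocks into an $L^2$ approximation. Finally, we turn this approximation into a circuit.

Matrix norms are operator norms unless marked HS (Hilbert–Schmidt). For $G\succ0$ we write $[O]_G=\|G^{-1/2}OG^{1/2}\|$.

### A.1 Orthogonal models

**Definition 3.** An *orthogonal model* of dimension $D$ with base point $y\in X^N$ is a function
$$f(x)=\langle w,O_N(x_N)\cdots O_1(x_1)v\rangle,\qquad O_t(\xi)=e^{(\xi-y_t)A_t},$$
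where the $A_t$ are real skew-symmetric $D\times D$ matrices and $\|v\|,\|w\|\le1$. We put $v_t=O_t\cdots O_1v$ and $w_t=(O_N\cdots O_{t+1})^Tw$, so that $f=\langle w_t,v_t\rangle$.

For arbitrary matrices $B_j$, put $P_j=e^{y_jB_j}\cdots e^{y_1B_1}$ and $B_j^y=P_j^{-1}B_jP_j$. Induction on $j$ gives
$$e^{x_jB_j}\cdots e^{x_1B_1}=P_j\,e^{(x_j-y_j)B_j^y}\cdots e^{(x_1-y_1)B_1^y}.\tag{3}$$
Hence the base point of an orthogonal model can be chosen freely.

Likewise, for any $y$, we can move all constant gates of a circuit to its end and absorb them into $M$. This only conjugates the Hamiltonians and the observable. The layers become
$$V_\ell=e^{-i(x_N-y_N)H_{\ell,N}}\cdots e^{-i(x_1-y_1)H_{\ell,1}}.$$
We call this the *normal form at $y$*.

**Lemma 1.** *Let $f\in\mathcal C(N,n,L,K)$ be in normal form at $y$, and let $D=2^{4nL+1}$. Then $f/D$ is an orthogonal model of dimension $D$ with base point $y$ and $\|A_t\|\le2LK$. The vector $v$ is fixed, $w$ is linear in $M$, and $A_t$ is linear in $\mathbf H_t=(H_{\ell,t})_\ell$.*

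*Proof.* Let $d=2^n$. Expanding the matrix products writes $f$ as a combination of $d^{2L}$ distinct entries of $\bigotimes_\ell(V_\ell\otimes\overline{V_\ell})$, with entries of $M$ as coefficients. This tensor product is the ordered product over $t$ of the unitaries
$$\bigotimes_\ell\Big(e^{-i(x_t-y_t)H_{\ell,t}}\otimes\overline{e^{-i(x_t-y_t)H_{\ell,t}}}\Big).$$
Let these act by left multiplication on the complex $d^{2L}\times d^{2L}$ matrices, viewed as $\mathbb R^D$, and take $v=\mathbb 1/d^L$. The functional that gives $f$ then has norm at most $d^{2L}\le D$. ∎

We use the Turán–Nazarov inequality [15]. If $g$ is a combination of $D$ functions $e^{i\omega\xi}$ with real $\omega$, and $E$ is a subset of positive measure of an interval $B$, then
$$\sup_B|g|\le(c|B|/|E|)^{D-1}\sup_E|g|$$
with an absolute constant $c$. The set where $|g|\le\sqrt2\|g\|_{L^2(\mu_t)}$ has probability at least $\frac12$, and so length at least $1/(2\beta)$. Thus, for an absolute $c_0\ge1$,
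$$\sup_{[-\pi,\pi]}|g|\le(c_0\beta)^D\|g\|_{L^2(\mu_t)}.\tag{4}$$
In several variables we apply (4) to one variable at a time.

The next lemma is a quantitative version of a dimension argument familiar from hitting sets for regular branching programs [16].

**Lemma 2.** *For an orthogonal model with base point $y$ and $0<\eta<1$, there are subspaces $\mathcal R_0\subseteq\dots\subseteq\mathcal R_N$ with the following properties. Let $J=\{t:\mathcal R_t\neq\mathcal R_{t-1}\}$, so that $|J|\le D$.*

*(a) We have $\operatorname{dist}(v,\mathcal R_0)\le\eta$, and $\operatorname{dist}(O_t(\xi)u,\mathcal R_t)\le\eta\|u\|$ for all $u\in\mathcal R_{t-1}$ and $\xi\in X$. Consequently $\operatorname{dist}(v_t(x),\mathcal R_t)\le(N+1)\eta$ for all $x$.*

*(b) Every unit vector of $\mathcal R_t$ is a combination of vectors $v_t(x)$ with $x=y$ outside $J$, with coefficients of $\ell^1$ norm at most $(3/\eta)^D$.*

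*Proof.* Let $\mathcal R_0$ be the span of $v$ if $\|v\|>\eta$, and zero otherwise. To obtain $\mathcal R_t$, start from $\mathcal R_{t-1}$. As long as some $O_t(\xi)u$, with $u\in\mathcal R_{t-1}$ a unit vector, is farther than $\eta$ from the current space, add it. This gives (a).

Since $O_t(y_t)=\mathbb 1$, representations at time $t-1$ remain valid at time $t$. Suppose unit vectors have $\ell^1$ cost at most $\kappa$ before an addition. The new unit normal costs at most $2\kappa/\eta$, so every unit vector of the enlarged space costs at most $3\kappa/\eta$. This gives (b). ∎

### A.2 Proof of Theorem 2

Write $\|g\|_J$ for the $L^2$ norm of $g$ in the variables $J$, with the others fixed at $y$. For $y\sim\mu$ we have $\mathbb E\|g\|_J^2=\|g\|_{L^2}^2$.

Let $f$ be an orthogonal model of dimension $D$. There are at most $(N+1)^D$ sets $J$ of size at most $D$. So there is a $y$ with $\|f\|_J\le(N+1)^{D/2}\|f\|_{L^2}$ for all of them.

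Apply Lemma 2 at this base point, and replace $v_N(x)$ by its projection onto $\mathcal R_N$. By (a), (b) and (4),
$$\|f\|_{C^0}\le(N+1)\eta+(3/\eta)^D(c_0\beta)^{D^2}(N+1)^{D/2}\|f\|_{L^2}.$$
Choosing $\eta=3(c_0\beta)^D(N+1)^{1/2}\|f\|_{L^2}^{1/(D+1)}$ gives
$$\|f\|_{C^0}\le3(c_0\beta)^D(N+2)^{3/2}\|f\|_{L^2}^{1/(D+1)}.\tag{5}$$
If this $\eta$ is at least 1, then (5) is trivial. If $\|f\|_{L^2}=0$, let $\eta\to0$ instead.

By taking a direct sum, half the difference of two orthogonal models of dimension $D$ is an orthogonal model of dimension $2D$. Lemma 1 and (5) now prove Theorem 2. ∎

### A.3 Parameters and regression

From now on $f=f^*/D$, and $K$ denotes the bound on $\|A_t\|$. The base point is $0$ until Section A.7. Put
$$Q=\frac{c_1NDK\beta(1+\sigma)}{\epsilon},\quad\Lambda=Q^{c_2D^3},\quad\gamma=\Lambda^{-c_3},\quad s=c_4D^3,\quad\delta=\gamma^{s+D+1}.$$
The $c_i$ are large absolute integers. We fix $c_2$ and $c_4$ first, then $c_3$, and $c_1$ last. *Exponents written as $\Lambda^{O(1)}$ do not depend on $c_3$.* Each bound $\Lambda^{O(1)}\gamma$ below can therefore be made smaller than any fixed power of $1/\Lambda$.

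A quantity is *tame* if it is at most $Q^{D^{O(1)}}$. A tame running time satisfies (1). All computations use a tame number of bits, and all comparisons leave room for rounding.

A *dictionary* is a tame number of functions with tame supremum norms and tame evaluation times. Its *span* is the set of combinations whose coefficients obey a given tame bound.

Suppose we have labels with conditional mean $g$ and tame second moment. Then we can approximate $g$ in $L^2$ as well as the best element of the span does, in tame time, up to an inverse-tame additive error and failure probability. Indeed, the squared loss is a convex quadratic on a box, and its coefficients can be estimated by sample means and Chebyshev's inequality. Every regression uses fresh examples.

We also need relative accuracy for ill-conditioned matrices. We obtain it by recursive preconditioning, an idea used for a single covariance matrix in [17].

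**Lemma 3.** *Let $S(x)$ be a symmetric $p\times p$ matrix, $p\le N$, with $\delta^2\mathbb 1\preceq S(x)\preceq\Lambda\mathbb 1$. Suppose we have labels with conditional mean $S$ and tame second moment. Let $\rho=1/\Lambda$, and suppose the span of a given dictionary contains a function $\tilde S$ with*
$$(1-\rho)S\preceq\tilde S\preceq(1+\rho)S$$
*everywhere. Then in tame time we can find a point $y$ and a matrix $T$ such that $\frac12S(y)\preceq T\preceq3S(y)$ with probability at least $1-1/\Lambda$.*

*Proof.* Start with $T_0=\Lambda\mathbb 1$. Given the function $T_k$, put $Z_k=T_k^{-1/2}ST_k^{-1/2}$. Conjugate the labels and the dictionary in the same way, and regress with additive error $\rho$. Project the result pointwise onto the positive semidefinite cone, which does not increase the HS error, and call it $\hat Z_k$. Define
$$T_{k+1}=\tfrac12T_k^{1/2}(\hat Z_k+\mathbb 1)T_k^{1/2}.$$
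We run $k_*=O(\log(\Lambda/\delta))$ rounds. Since $T_k\succeq2^{-k}\Lambda\mathbb 1$, all regressions are tame.

Let $E_k(x)=\|\hat Z_k(x)-Z_k(x)\|_{\rm HS}$. The conjugate of $\tilde S-S$ has the form $Z_k^{1/2}YZ_k^{1/2}$ with $\|Y\|\le\rho$. Its HS norm is at most $\rho\|Z_k\|_{\rm HS}$, so
$$\|E_k\|_{L^2}\le\rho\|Z_k\|_{L^2}+\rho.$$
Moreover $Z_k\preceq\max(1,E_k)(\hat Z_k+\mathbb 1)$, which means
$$S\preceq2\max(1,E_k)\,T_{k+1}.\tag{6}$$
Thus $\|Z_{k+1}\|_{L^2}\le2\sqrt p\,(1+\|E_k\|_{L^2})$. By induction, $\|Z_k\|_{L^2}\le4\sqrt p$ and $\|E_k\|_{L^2}\le5\rho\sqrt p$.

Draw a fresh input $y$. Except with probability $100k_*\rho^2p\le1/(2\Lambda)$, all $E_k(y)$ are at most $\frac12$. At such a point, $T_{k+1}\preceq\frac12S+\frac34T_k$, and hence
$$T_{k_*}\preceq2S+(3/4)^{k_*}\Lambda\mathbb 1\preceq3S.$$
Output $T=T_{k_*}(y)$. The lower bound is (6). ∎

### A.4 Blocks and reduced models

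Define
$$G_t=\mathbb E\,v_tv_t^T+\delta^2\mathbb 1,\qquad F_t=\mathbb E\,w_tw_t^T+\delta^2\mathbb 1.$$
Then $G_t=\mathbb E\,O_tG_{t-1}O_t^T$ and $F_{t-1}=\mathbb E\,O_t^TF_tO_t$. By concavity of $\log\det$, the sequence $\det G_t$ is nondecreasing and $\det F_t$ is nonincreasing. So $\Phi_t=\log\det G_t-\log\det F_t$ is nondecreasing, with total increase at most $2D\log(2/\delta^2)$.

Group the indices $0,\dots,N$ by the value of $\lfloor\Phi_t/\log Q\rfloor$. A group $\{a,\dots,b\}$ with $a<b$ defines a *block* of features $(a,b]$. On it,
$$\det G_t\le Q\det G_a,\qquad\det F_t\le Q\det F_b\qquad(a\le t\le b).\tag{7}$$
The blocks and the single features between consecutive groups partition $\{1,\dots,N\}$ into at most $\nu=D^{O(1)}$ intervals.

**Lemma 4.** *If $p$ orthogonal $D\times D$ matrices each satisfy $[O]_G\le\kappa$, then their product satisfies $[\,\cdot\,]_G\le3(pD^2\kappa)^{D-1}$.*

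*Proof.* Assume $G=\operatorname{diag}(g_i^2)$ with $g_1\ge\dots\ge g_D>0$, and put $R=pD^2\kappa$. Define $G'=\operatorname{diag}(g_i'^2)$ by
$$g_1'=g_1,\qquad g_i'/g_{i+1}'=\max\{1,\,g_i/(Rg_{i+1})\}.$$
Then $1\le g_i'/g_i\le R^{D-1}$.

Let $O$ be one of the factors, so that $|O_{ij}|g_j/g_i\le\kappa$. If $g_i'<g_j'$, then $g_j/g_i\ge Rg_j'/g_i'$, and so $|O_{ij}|\le|O_{ij}|g_j'/g_i'\le\kappa/R$.

If $g_i'>g_j'$, split the indices at a strict decrease of $g'$ between $i$ and $j$. The two off-diagonal blocks of an orthogonal matrix have equal HS norms. Hence $|O_{ij}|g_j'/g_i'\le|O_{ij}|\le D\kappa/R$.

The entries with $g_i'=g_j'$ form a block-diagonal contraction. Therefore $[O]_{G'}\le1+D^2\kappa/R=1+1/p$. The product has $[\,\cdot\,]_{G'}\le3$, and returning to $G$ costs a factor $R^{D-1}$. ∎

Fix a block $(a,b]$. A *word* in matrices $(B_t)_{a<t\le b}$ is a product of at most $3N$ factors $e^{zB_t}$ with $z\in X$, in any order. The inverse of a word is a word.

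**Lemma 5.** *If $O$ is a word in the $A_t$ of the block, or is one of these $A_t$, then $[O]_{G_a}\le\Lambda$ and $[O]_{F_b}\le\Lambda$.*

*Proof.* Reversing and transposing the model exchanges the two claims, so we treat $G=G_a$.

Let $P_t=e^{y_tA_t}\cdots e^{y_{a+1}A_{a+1}}$ and $P_a=\mathbb 1$. For $y\sim\mu$ we have $\mathbb E\operatorname{tr}(G_t^{-1}P_tGP_t^T)=D$. Fix a $y$ for which the sum of these traces over the block is at most $ND\le Q$. Then $\tilde G_t=P_t^TG_tP_t\succeq G/Q$. Together with (7), this gives $\tilde G_t\preceq Q^DG$.

Apply (4) to the coordinates of $G_{t-1}^{1/2}e^{-\xi A_t}u$, for each vector $u$. This gives
$$e^{\xi A_t}G_{t-1}e^{-\xi A_t}\preceq Q^{2D}G_t\qquad(|\xi|\le\pi).$$
Take $\xi=y_t+z$ with $z\in X$, and conjugate by $P_t$. With $\tilde A_t=P_t^TA_tP_t$ we obtain $e^{z\tilde A_t}\tilde G_{t-1}e^{-z\tilde A_t}\preceq Q^{2D}\tilde G_t$. Hence $[e^{z\tilde A_t}]_G\le Q^{2D}$.

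Now $P_t=e^{y_{a+1}\tilde A_{a+1}}\cdots e^{y_t\tilde A_t}$ and $e^{zA_t}=P_te^{z\tilde A_t}P_t^T$. Every word is therefore a product of at most $9N^2$ factors $e^{z\tilde A_t}$. By Lemma 4, every word satisfies $[O]_G\le\kappa=Q^{O(D^2)}$.

Finally, let $O=e^{A_t/(4K)}$. Its eigenvalues are within $\frac14$ of $1$, so
$$A_t=\frac{4K}{2\pi i}\oint_{|\zeta-1|=1/2}\log\zeta\;(\zeta-O)^{-1}d\zeta.$$
Apply $\|Y^{-1}\|\le\|Y\|^{D-1}/|\det Y|$ to $Y=G^{-1/2}(\zeta-O)G^{1/2}$. We get $[A_t]_G\le4^{D+1}K(\kappa+2)^{D-1}=Q^{O(D^3)}$, which fixes $c_2$. ∎

We next remove the directions that barely affect $f$. This is a form of balanced truncation [18].

**Lemma 6.** *For each block there are $r\le D$, $\theta\in\{\gamma^s,\dots,\gamma^{s+D}\}$, real $r\times r$ matrices $B_t$, and vectors $u=u(x_{\le a})$ and $u'=u'(x_{>b})$, such that*
$$f^0=\langle u',e^{x_bB_b}\cdots e^{x_{a+1}B_{a+1}}u\rangle$$
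*has the following properties.*

*(i) $\|B_t\|\le\Lambda$, and every word in the $B_t$ has norm at most $2\Lambda$.*

*(ii) $\frac12\mathbb 1\preceq\mathbb E\,uu^T\preceq\mathbb 1$ and $\frac{\theta^2}2\mathbb 1\preceq\mathbb E\,u'u'^T\preceq4\cdot\mathbb 1$.*

*(iii) For every fixed $x_{(a,b]}$ and $t\in(a,b]$, the functions $f-f^0$ and $\partial_t(f-f^0)$ have $L^2$ norm at most $\Lambda^{O(1)}\gamma\theta$ in the remaining variables.*

*Proof.* Write $G=G_a$ and $F=F_b$, and take a singular value decomposition $F^{1/2}G^{1/2}=U\Sigma V^T$. One of the $D+1$ intervals $[\gamma\theta,\theta)$ contains no singular value. Split $\Sigma=\Sigma_1\oplus\Sigma_2$ accordingly, so that $\Sigma_1$ has size $r$ and entries in $[\theta,2]$, and $\|\Sigma_2\|<\gamma\theta$. If $r=0$, we read $f^0$ as zero. Put
$$\hat v=V^TG^{-1/2}v_a,\qquad\hat w=U^TF^{-1/2}w_b,\qquad\hat B_t=V^TG^{-1/2}A_tG^{1/2}V.$$
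Then $f=\hat w^T\Sigma\hat P\hat v$, where $\hat P=e^{x_b\hat B_b}\cdots e^{x_{a+1}\hat B_{a+1}}$. By Lemma 5, if $Y$ is some $\hat B_t$ or a word in these matrices, then
$$\|Y\|\le\Lambda,\qquad\|\Sigma Y\Sigma^{-1}\|\le\Lambda.\tag{8}$$

Let $\bar B_t$ be $\hat B_t$ with its upper right block set to zero, and let $B_t$ be its upper left block. The second bound in (8) gives
$$\|\Sigma(\hat B_t-\bar B_t)\|\le\Lambda\gamma\theta,\qquad\|\hat B_t-\bar B_t\|\le\Lambda\gamma.\tag{9}$$

We use the following consequence of the Dyson series. Consider a product of exponentials with total time $\ell=\sum|z|$. Suppose all its contiguous subproducts, with end factors possibly shortened, have norm at most $\kappa$. If each generator changes by at most $\Delta$ in norm, then the new subproducts have norm at most
$$\kappa\exp(\kappa\ell\Delta).\tag{10}$$
Thus words in the $\bar B_t$ have norm at most $2\Lambda$. They are block triangular, and their upper left blocks are the words in the $B_t$. This proves (i).

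Let $u$ consist of the first $r$ coordinates of $\hat v$, and $u'$ of the first $r$ coordinates of $\Sigma\hat w$. We have $\mathbb E\,\hat v\hat v^T=\mathbb 1-\delta^2V^TG^{-1}V$. The first $r$ columns $U_1,V_1$ of $U,V$ satisfy $G^{-1/2}V_1=F^{1/2}U_1\Sigma_1^{-1}$, which has norm at most $\sqrt2/\theta$. Since $\delta\le\gamma\theta$, this proves (ii) for $u$. The same argument for $\hat w$ proves it for $u'$.

Let $\bar P$ be the product corresponding to $\hat P$ with generators $\bar B_t$. Duhamel's formula writes $\Sigma(\hat P-\bar P)$ as an integral, over total time at most $2N$, of terms
$$(\Sigma\hat Y\Sigma^{-1})\;\Sigma(\hat B_t-\bar B_t)\;\bar Y,$$
where $\hat Y$ and $\bar Y$ are words in the respective generators. By (8) and (9), its norm is at most $\Lambda^{O(1)}\gamma\theta$. The same holds on subintervals. For the derivative, we multiply
$$\partial_t(\hat P-\bar P)=\hat P_{>t}\hat B_t(\hat P_{\le t}-\bar P_{\le t})+\hat P_{>t}(\hat B_t-\bar B_t)\bar P_{\le t}+(\hat P_{>t}-\bar P_{>t})\bar B_t\bar P_{\le t}$$
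by $\Sigma$ and bound each term in the same way.

Replacing $\Sigma$ by $\Sigma_1\oplus0$ costs a further $\Lambda^{O(1)}\gamma\theta$, and turns $\hat w^T\Sigma\bar P\hat v$ into $f^0$. Finally, $\hat v$ and $\hat w$ are independent with second moments at most $\mathbb 1$. So $\mathbb E(\hat w^TZ\hat v)^2\le\|Z\|_{\rm HS}^2$ for every fixed $Z$, which proves (iii). ∎

### A.5 Learning one block

Suppose for now that $a,b,r,\theta$ are known and $r\ge1$. For $I=(a,t]$ and $y\in X^I$, define $P_j$ and $\mathbf B^y=(B_j^y)_{j\in I}$ as in (3), starting at index $a+1$. By Lemma 6(i), $\|B_j^y\|\le4\Lambda^3$.

A *description* of $I$ is a pair $(y,\mathbf B')$, where $\mathbf B'=(B_j')_{j\in I}$ is a tuple of real $r\times r$ matrices. It is *good* if $\|B_j'-B_j^y\|\le\Lambda^{-4}$ for all $j$.

Write $\Pi(\mathbf B;z)=e^{z_tB_t}\cdots e^{z_{a+1}B_{a+1}}$ for a general tuple $\mathbf B$. By (3),
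$$f^0=\langle\tilde u,\Pi(\mathbf B^y;x_I-y)\,u\rangle,\qquad\tilde u=(e^{x_bB_b}\cdots e^{x_{t+1}B_{t+1}}P_t)^Tu'.\tag{11}$$
The variables $u$, $\tilde u$ and $x_I$ are independent. Lemma 6(i) and (ii) give
$$\frac{\theta^2}{8\Lambda^2}\mathbb 1\preceq\mathbb E\,\tilde u\tilde u^T\preceq16\Lambda^2\mathbb 1.\tag{12}$$

**Lemma 7.** *From a tame list of descriptions of $I$ we can build a dictionary with the following property. Let $(y,\mathbf B')$ be a good description in the list. Let $\Psi(\mathbf B;z)$ be an entry of $\Pi$, or a product of an entry of $\partial_{z_i}\Pi$ and an entry of $\partial_{z_j}\Pi$. Then $\Psi(\mathbf B^y;x_I-y)$ is uniformly within $\delta^3$ of the span.*

*Proof.* By (3), the contiguous subproducts of $\Pi(\mathbf B^y;x_I-y)$, with end factors possibly shortened, are words in the $B_j$. By (10), the entire function $\mathbf B\mapsto\Psi(\mathbf B;x_I-y)$ is therefore bounded by $\Lambda^{O(1)}$ on all complex tuples whose matrices are within $\Lambda^{-2}$ of those of $\mathbf B^y$.

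This region contains $\mathbf B'+\zeta(\mathbf B^y-\mathbf B')$ for $|\zeta|\le\Lambda$. By Cauchy's estimate, the Taylor polynomial of degree $q$ at $\mathbf B'$ has error at most $\Lambda^{O(1)-q}$ at $\mathbf B^y$. This is at most $\delta^3$ for some $q=D^{O(1)}$.

As the dictionary, take all Taylor coefficients of degree at most $q$, viewed as functions of $x_I$, for all $\Psi$ and all descriptions in the list. There are $(ND)^{O(q)}$ of them per description, and they can be computed by multiplying truncated power series. For a good description, Cauchy's estimate on the polydisc of radius $\Lambda^{-3}$ bounds them by $\Lambda^{O(1)+3q}$, and we clip all dictionary functions at this value. The required coefficients are monomials in the entries of $\mathbf B^y-\mathbf B'$, so they are at most 1 in absolute value. ∎

The next argument follows the pattern of iterative compression [19].

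**Lemma 8.** *In tame time we can compute a list of $\Lambda^{O(D^4)}$ descriptions of $(a,b]$ that contains a good one with probability at least $1-N/\Lambda$.*

*Proof.* Start from the empty description. Suppose we have such a list for $(a,t-1]$, and let $I=(a,t]$. Extend every description by $y_t=0$ and by every $B_t'$ in a $\Lambda^{-4}$-net of the ball of radius $4\Lambda^3$. The extended list contains a good description of $I$. We now compress it.

*Step 1: regression.* Let
$$C(x_I)=\mathbb E[\nabla_If\,\nabla_If^T\mid x_I],$$
and define $C^0$ in the same way from $f^0$. By Lemma 6(iii), there is a known number $\epsilon_0=\Lambda^{O(1)}\gamma\theta\ge\delta$ with
$$\big|\sqrt{c^TCc}-\sqrt{c^TC^0c}\big|\le\epsilon_0\|c\|\qquad\text{for all }c\in\mathbb R^I\text{ and all }x_I.$$

By (11) and (12), each entry of $C^0$ is a combination of $r^4$ functions $\Psi$, with coefficients at most $\Lambda^{O(1)}$. Lemma 7, applied entrywise, gives a dictionary whose span contains a symmetric $\tilde C$ with $\|\tilde C-C^0\|\le\epsilon_0^2$ everywhere.

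Put $\rho=1/\Lambda$, $\lambda=2\epsilon_0/\rho$ and $S=C+\lambda^2\mathbb 1$. For $Y\in\{C^0,\tilde C\}$ and every unit vector $c$,
$$|c^T(Y-C)c|\le2\epsilon_0\sqrt{c^TCc}+2\epsilon_0^2\le\rho\,c^TCc+3\epsilon_0^2/\rho\le\rho\,c^TSc.\tag{13}$$

We have $\delta^2\mathbb 1\preceq S\preceq\Lambda\mathbb 1$. The outer product of the noisy gradient with itself, corrected by a known multiple of $\mathbb 1$, has conditional mean $S$ given $x_I$. After adding the constant $\mathbb 1$ to the dictionary, Lemma 3 applies with $\tilde S=\tilde C+\lambda^2\mathbb 1$. Together with (13), it gives a new point $y$ and a matrix $T$ with
$$\tfrac13\big(C^0(y)+\lambda^2\mathbb 1\big)\preceq T\preceq4\big(C^0(y)+\lambda^2\mathbb 1\big).\tag{14}$$

*Step 2: a new list.* Use (11) with this new base point. At $x_I=y$ we have $\partial_jf^0=\langle\tilde u,B_j^yu\rangle$. Hence $C^0(y)$ has rank at most $r^2$. By (12) and Lemma 6(ii),
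$$c^TC^0(y)c\ge\frac{\theta^2}{16\Lambda^2}\Big\|\sum_jc_jB_j^y\Big\|_{\rm HS}^2.\tag{15}$$

Let $\mathcal E\subseteq\mathbb R^I$ be spanned by the top $\min(r^2,|I|)$ eigenvectors of $T$. For a unit vector $c\perp\mathcal E$, the rank bound and (14) give $c^TTc\le4\lambda^2$, and so $c^TC^0(y)c\le12\lambda^2$. By (15),
$$\Big\|\sum_jc_jB_j^y\Big\|_{\rm HS}\le\frac{14\Lambda\lambda}{\theta}=\Lambda^{O(1)}\gamma\le\frac{\Lambda^{-4}}{2D}.$$

For each of the $r^2$ matrix positions $\alpha$, the vector $((B_j^y)_\alpha)_{j\in I}$ is thus within $\Lambda^{-4}/(2D)$ of $\mathcal E$. Its norm is at most $\Lambda^4$. Take a $\Lambda^{-4}/(2D)$-net of the ball of radius $\Lambda^4$ in $\mathcal E$, and list all choices of $r^2$ vectors from it. With base point $y$, one of these choices is a good description.

The new list has size $\Lambda^{O(D^4)}$, whatever the size of the old one. The same tame bounds therefore hold in each of the at most $N$ steps. ∎

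### A.6 Approximation in $L^2$

**Lemma 9.** *In tame time, and with probability at least $1-1/Q$, we can find a function $h$ in the span of a dictionary with $\|h-f\|_{L^2}\le Q^{-s}$.*

*Proof.* Run Lemma 8 for every interval $I$ and every choice of $r$ and $\theta$. Wrong choices do not affect the time bound. Let $\mathcal D_I$ be the dictionary that Lemma 7 builds from the resulting lists. For $I=\{t\}$, add the functions $\cos\omega x_t$ and $\sin\omega x_t$ with $\omega\in\delta\mathbb Z\cap[0,K]$.

For each part $I$ of the partition of Section A.4, the function $f$ is within $\Lambda^{O(1)}\gamma^{s+1}$ in $L^2$ of a sum
$$\sum_{\alpha=1}^{D^2}\psi_\alpha(x_I)\,g_\alpha(x_{I^c}),$$
where $\psi_\alpha$ is in the span of $\mathcal D_I$ and $\|g_\alpha\|_{L^2}\le\Lambda^{O(1)}$. For a block, this follows from Lemma 6(iii), (11) and Lemma 7. For a single feature, it follows by rounding the frequencies of $e^{x_tA_t}$.

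Let $\mathcal V_I$ be spanned by the left singular functions of the map $c\mapsto\sum c_\alpha\psi_\alpha$ whose singular values are at least $\delta$. This space has an orthonormal basis with tame coefficients in $\mathcal D_I$. Projecting $f$ onto $\mathcal V_I\otimes L^2(x_{I^c})$ changes it by at most $\Lambda^{O(1)}\gamma^{s+1}$.

These projections commute, because $\mu$ is a product measure. So $f$ is within $\nu\Lambda^{O(1)}\gamma^{s+1}\le Q^{-s}/2$ of its projection onto $\bigotimes_I\mathcal V_I$. That projection has norm at most 1. It is therefore a tame combination of products of at most $\nu$ dictionary functions.

Finally, regress the value labels on all such products, over all partitions of $\{1,\dots,N\}$ into at most $\nu$ intervals. Since $\nu=D^{O(1)}$, these products form a dictionary. ∎

### A.7 Proof of Theorem 1

We use two accuracies. By (5) in dimension $2D$, we can choose $\eta=Q^{-O(D^2)}$ so that two orthogonal models of dimension $D$ at $L^2$ distance $O(N^2\eta)$ are at $C^0$ distance at most $\epsilon/D$. We then set
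$$\tau=\tfrac15\,\eta\,(\eta/3)^{2D}Q^{-2D(2D+1)}=Q^{-O(D^3)}.$$

Compute $h$ by Lemma 9 and draw $y\sim\mu$. For $c_4$ large, Markov's inequality shows that, with probability at least $1-1/Q$,
$$\|h-f\|_J\le\tau\qquad\text{for all }|J|\le2D+1.$$

Write the target in normal form at $y$. Lemma 2 gives subspaces $\mathcal R_t$ for the vectors $v_t$. Applied to the reversed model, it gives subspaces $\mathcal S_t$ for the vectors $w_t$. Let $R_t$ and $S_t$ be the orthogonal projectors onto them, and let $J$ be the union of the two exceptional sets, so that $|J|\le2D$.

Choose tame nets of admissible observables $M$ and tuples $\mathbf H_t$. Make them fine enough that rounding changes $w$ and each $O_t(\xi)$ by at most $\tau/(N+1)$. Primes will denote the quantities of a candidate circuit.

The algorithm enumerates all guesses for:

- the set $J$;
- the rounded values $M'$ and $\mathbf H_t'$, $t\in J$;
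- projectors $R_t'$ with $\|R_t'-R_t\|\le\eta$, which change only at indices in $J$.

There is a tame number of guesses. For each guess, and separately for each $t\notin J$, it searches the net for a tuple $\mathbf H_t'$ with
$$\sup_{\xi\in X}\|(\mathbb 1-R_t')O_t'(\xi)R_t'\|\le5\eta,\qquad\|f'-h\|_{J\cup\{t\}}\le3\tau.\tag{16}$$
The second condition involves only $\mathbf H_t'$ and the guessed parameters, because all other gates equal $\mathbb 1$ at $y$.

For the correct guess, the rounded true tuple satisfies (16) with $4\eta$ and $2\tau$. This margin lets us test (16) on a grid in $\xi$ and on fresh inputs. Every guess for which all searches succeed gives one candidate $f'$.

We claim that the correct guess gives $\|f'-f\|_{C^0}=O(N^2\eta)$, whichever solutions of (16) are chosen. First, $\|(\mathbb 1-R_t)O_t'R_{t-1}\|\le7\eta$ for all $t$. Hence $\operatorname{dist}(v_t',\mathcal R_t)=O(N\eta)$ for all inputs.

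Next, fix $t\notin J$ and consider
$$g=\langle w_t,(O_t-O_t')v_{t-1}\rangle.$$
This is the change in $f$ when only gate $t$ is replaced. The bounds on the rounding, on $f'-h$ and on $h-f$ give $\|g\|_{J\cup\{t\}}\le5\tau$. The function $g$ has at most $2D$ frequencies in each variable. By (4), $|g|\le5\tau Q^{2D(2D+1)}$ whenever $x=y$ outside $J\cup\{t\}$.

The vectors $w_t$ and $v_{t-1}$ depend on disjoint sets of variables, so Lemma 2(b) applies on both sides. By the choice of $\tau$,
$$\|S_t(O_t(\xi)-O_t'(\xi))R_{t-1}\|\le\eta\qquad(\xi\in X).$$
For $t\in J$ this bound holds by rounding. Now use the telescoping identity
$$f-f'=\langle w-w',v_N'\rangle+\sum_{t=1}^N\langle w_t,(O_t-O_t')v_{t-1}'\rangle.$$
The vectors $w_t$ and $v_{t-1}'$ are within $O(N\eta)$ of $\mathcal S_t$ and $\mathcal R_{t-1}$. Each term is therefore $O(N\eta)$, which proves the claim.

Estimate the $L^2$ distance from each candidate to $h$ within $\eta$, and select the closest. It is within $O(N^2\eta)$ of $f$ in $L^2$, and hence within $\epsilon/D$ in $C^0$. The corresponding circuit is within $\epsilon$ of $f^*$. The running time is tame, and the total failure probability is $O(1/Q)\le\epsilon$. ∎

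## B Proof of Theorems 3 and 4

In this appendix, $m,q,s$ and the samples $(a,b)$ are those of the LWE assumption.

### B.1 The common reduction

Suppose we have targets $f_s$ and a randomized map from samples $(a,b)$ to examples, with the following properties.

1. The map does not use $s$ and runs in time $q^{o(1)}$. The input $x$ is uniform, and is generated without using $b$.
2. For LWE samples, the resulting example is within total variation distance $\operatorname{poly}(m)/q$ of a true example for $f_s$.
3. For LWE samples, $\mathbb E[f_s(x)\cos(2\pi b/q)]\ge0.48$.

Run a learner with time bound $q^{c'}$ on these examples, where $c'$ is a small constant, and clip its hypothesis $h$ to $[-1,1]$. In the LWE case, with probability $\frac23-o(1)$, we have $\mathbb E[h(x)\cos(2\pi b/q)]\ge0.38$ on a fresh sample. In the uniform case this expectation is zero.

A constant number of fresh samples thus distinguishes the two cases, by a circuit of size less than $q$. So learning requires time $q^{\Omega(1)}=2^{\Omega(m^c)}$.

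### B.2 Proof of Theorem 3

Take $m=N$ and the targets (2). Represent $a_t$ in $\{-q/2,\dots,q/2-1\}$, and put $x_t=\pi(a_t+u_t)/q$ with $u_t$ uniform in $[0,1)$. Then $x$ is uniform, and for LWE samples
$$|f_s(x)-\cos(2\pi b/q)|\le4\pi m/q.$$
As the label, use $\cos(2\pi b/q)$ plus standard Gaussian noise. Two unit-variance Gaussians have total variation distance at most the distance between their means, and $\mathbb Ef_s^2\ge\frac12$. Properties 1–3 follow. ∎

### B.3 Proof of Theorem 4

We make the secret-dependent factor of the target locally constant, in the spirit of lower bounds for local queries [20]. Since each feature is uploaded only once, we store the partial sums of the features in the position of a wave packet.

*The target.* Let
$$m=\lfloor2^{n/10}\rfloor,\qquad N_0=m\log_2q=O(m^{3/2}),\qquad\kappa=N_0^4,\qquad\Delta=\frac1{1000N_0}.$$
Only the first $N_0$ features are used. The angles $\theta_t=2(x_1+\dots+x_t)\bmod2\pi$ are independent and uniform. Let $z_t=0$ if $\theta_t\in[0,\pi)$, and $z_t=1$ otherwise.

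Identify $t$ with a pair $(i,j)$, where $1\le i\le m$ and $0\le j<\log_2q$. Put $a_i=\sum_j2^jz_{(i,j)}$ and $\varphi_{(i,j)}=2\pi s_i2^j/q$. Then $\sum_t\varphi_tz_t=2\pi\langle a,s\rangle/q$.

Let $\psi(u)$ be the multiple of $(1+e^{iu})^\kappa$ for which $p=|\psi|^2$ is a probability density on the circle. Let $g_0$ and $g_1$ be the convolutions of $p$ with the indicators of $[2\Delta,\pi-2\Delta]$ and $[\pi+2\Delta,2\pi-2\Delta]$. The functions $h_t=g_0+e^{i\varphi_t}g_1$ are trigonometric polynomials of degree at most $\kappa$, with $|h_t|\le1$. Define
$$f_s(x)=\operatorname{Re}\int p(u)\prod_{t=1}^{N_0}h_t(\theta_t+u)\,du.$$

*The circuit.* Let $\mathcal T$ be the space of trigonometric polynomials of degree at most $(N_0+1)\kappa$. We work in $\mathbb C^2\otimes\mathcal T\otimes\mathbb C^{N_0+1}$, which has dimension $O(N_0^6)\le2^n$. The initial state is $|+\rangle\otimes\psi\otimes|0\rangle$.

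The encoding gate for $x_t$ is the translation $g(u)\mapsto g(u-2x_t)$ on $\mathcal T$. Its Hamiltonian has norm $2(N_0+1)\kappa\le N$.

The gate $W_t$ is controlled by the first qubit. On $\mathcal T\otimes\operatorname{span}\{|0\rangle,|t\rangle\}$, it is a unitary whose $|0\rangle\langle0|$ block is multiplication by $h_t$ followed by projection onto $\mathcal T$. Such a unitary exists because this block is a contraction. On the other basis states of the last register, $W_t$ is the identity.

Amplitude moved to $|t\rangle$ never returns to $|0\rangle$. In the $|0\rangle$ component the degree never exceeds $(N_0+1)\kappa$, so the projections have no effect there. At the end, the $|0\rangle$ components of the two control branches are the translates by $\theta_{N_0}$ of
$$\psi(u)\qquad\text{and}\qquad\psi(u)\prod_th_t(\theta_t+u).$$
The first branch has no other component. Measuring $\sigma_X$ on the control qubit therefore gives $f_s$, and $f_s\in\mathcal C(N,n,1,N)$.

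*The derivatives.* For a fixed bit string $z$, let
$$E_z(x)=\int p(u)\prod_tg_{z_t}(\theta_t+u)\,du\in[0,1].$$
This function does not depend on $s$. Its derivatives of order at most $k$ are bounded by $\operatorname{poly}(m)$ and can be computed in polynomial time.

Since $p$ is proportional to $\cos^{2\kappa}(u/2)$, it and its first $k$ derivatives are at most $\kappa^{O(1)}e^{-\kappa\Delta^2/8}=e^{-\Omega(m^2)}$ for $\Delta\le|u|\le\pi$. We may thus restrict both integrals to $|u|\le\Delta$.

If $x$ has bits $z$, then for these $u$ the point $\theta_t+u$ is at distance at least $\Delta$ from the arc defining $g_{1-z_t}$. So $g_{1-z_t}$ and its first $k$ derivatives are $e^{-\Omega(m^2)}$ there. Replace the factors $h_t$ by $e^{i\varphi_tz_t}g_{z_t}$ one at a time. Undifferentiated factors have modulus at most 1, and at most $k$ factors are differentiated. We obtain
$$\partial^\alpha f_s(x)=\cos\frac{2\pi\langle a,s\rangle}{q}\;\partial^\alpha E_z(x)+O\big(e^{-\Omega(m^2)}\big)\qquad(|\alpha|\le k).\tag{17}$$

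*The reduction.* Given $(a,b)$, let $z$ be the bits of $a$. Draw each $\theta_t$ uniformly from the half circle prescribed by $z_t$, and solve for $x_1,\dots,x_{N_0}\in X$. Draw the unused features uniformly. Output the labels $\cos(2\pi b/q)\,\partial^\alpha E_z(x)$ with standard Gaussian noise.

This takes time $N^{O(1)}$, which is $q^{o(1)}$ when $n\ge C\log\log N$ with $C$ large. So property 1 holds. Property 2 follows from (17) and $|e|\le m$, since only $\operatorname{poly}(m)$ of the derivatives are nonzero.

With probability at least $0.99$, all $\theta_t$ are at distance at least $4\Delta$ from $\{0,\pi\}$, and then $E_z(x)=1-o(1)$. Together with (17) and $\mathbb E\cos^2(2\pi\langle a,s\rangle/q)\ge\frac12$, this gives property 3.

Learning therefore requires time $2^{\Omega(m^c)}=\exp(2^{\Omega(n)})$. ∎
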